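\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\mathrm{x}}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}\medskip}

\title{The Exact Accuracy Threshold for Efficient Optimal Control of Nonlinear Agents with Convex Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a class of high-dimensional, state-constrained optimal control problems with nonlinear dynamics can be solved in polynomial time. The system consists of $N$ copies of an arbitrary fixed Lipschitz control system with efficiently computable data. The copies are coupled, over a fixed horizon, by convex $1$-Lipschitz costs and constraints on their outputs. Let $\delta_*$ be the largest uniform distance from an average of output trajectories of one agent to the set of its output trajectories. We prove that feasible constraints can be met up to a violation $\delta$ in polynomial time for every $\delta>\delta_*$. For every $\delta<\delta_*$ this task is NP-hard, and in the oracle model it requires exponentially many evaluations. More generally, we find the exact trade-off between excess cost and constraint violation. Planning in a convex hull and tracking the plan agent by agent attains this trade-off. We then analyze when $\delta_*=0$. For accessible agents coupled through their full state, this holds for all initial states exactly when the convexified dynamics are affine in the state. Hence, for such agents and unless $\mathrm P=\mathrm{NP}$, the sufficient condition of Lee and Tomlin for an efficient Lax formula is also necessary. For accessible analytic agents with general outputs, $\delta_*=0$ forces input-output linearizability on an open dense set. Three examples illustrate the results.
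\end{abstract}

\section{Introduction}

Hamilton-Jacobi (HJ) analysis gives globally optimal controls for nonlinear systems with state constraints \cite{mitchell}. Its grid-based implementations take time exponential in the state dimension. The difficulty is most visible for teams of vehicles: one vehicle has few states, but the dimension of the team grows with the number of its members.

Lax-Hopf theory replaces the grid by an optimization problem for each initial state. Darbon and Osher \cite{darbon} obtained fast algorithms in this way for state-independent Hamiltonians. Lee and Tomlin \cite{lee} derived a generalized Lax formula for nonlinear dynamics with state constraints. They showed that it is a convex problem if the costs and constraints are convex in the state and
\begin{align}
 f(s,x,a)=M(s)x+\varphi(s,a). \label{eq:LT}
\end{align}
The dependence on the control may be arbitrary. Their largest example is formation control for several agents of this type. Formulae for more general state dependence have been conjectured and used numerically \cite{chow,parkinson}, without a polynomial bound on the work needed for global optimality. This leaves two questions. Is \eqref{eq:LT} a limitation of one formula, or of every efficient method? And when \eqref{eq:LT} fails, how close to optimal can an efficient method come?

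Two existing approaches give guarantees for nonlinear agents. In the first, one plans with a simple model and follows the plan within a precomputed tracking error \cite{fastrack}. In the second, the agents interact through a few aggregate quantities or through their empirical distribution, and a convex relaxation becomes accurate for large populations \cite{aubinekeland,liu,yu}. The second approach does not cover formations in which particular agents are tied to particular others. Neither approach shows that its error is unavoidable.

The classical lower bounds \cite{chowtsitsiklis,blondel} take the worst case over a whole class of dynamics, so they do not decide whether a given vehicle model is tractable. Results closer in form to ours come from discrete optimization. There, the gap of a relaxation is known to be the best possible error for constraint satisfaction under the unique games conjecture \cite{raghavendra}, and symmetric instances yield oracle lower bounds for submodular maximization \cite{vondrak}.

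\subsection{Contribution}

This paper answers both questions for $N$ copies of a fixed agent with convex coupling, under Assumptions \ref{as:agent} and \ref{as:coupling} below. The contributions are the following.
\begin{enumerate}
\item For every such agent, we determine the closure of the set of pairs (excess cost, constraint violation) that can be guaranteed in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. The answer is a tracking problem for a single agent. The same boundary holds unconditionally in the oracle model (Theorem \ref{thm:main}).
\item If the agent's output trajectories do not form a convex set after closure, then approximating the value is NP-hard already for convex quadratic costs with pairwise coupling and no state constraint (Theorem \ref{thm:quad}).
\item For full-state coupling, we bound the threshold from both sides by the failure of the Hamiltonian to be concave in the state. Under an accessibility condition, this gives a converse to the condition of \cite{lee} (Theorem \ref{thm:ham} and Corollary \ref{cor:converse}).
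\item For accessible analytic agents with general outputs, we show that a zero threshold forces a hidden linear structure (Theorem \ref{thm:output}).
\end{enumerate}
Our algorithm combines the convexification and tracking ideas cited above. The main point is that no polynomial-time algorithm has a better worst-case guarantee. The reduction uses the long code \cite{bgs} and decoding by squared Fourier coefficients \cite{hastad}. Two-prover games were applied to continuous optimization earlier in \cite{bellare}.

\subsection{Organization}

Section \ref{sec:problem} defines the problem. Section \ref{sec:threshold} states the threshold theorem, gives the algorithm, and proves the lower bounds. Section \ref{sec:convexity} analyzes when the threshold is zero. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} concludes.

We write $|\cdot|$ for the Euclidean norm, $b_+=\max\{b,0\}$, $\Conv$ for the convex hull, and $\avg$ for the arithmetic mean over a finite index set.

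\section{State-Constrained Optimal Control of Many Agents}
\label{sec:problem}

The \emph{agent} is a control system with output,
\begin{align}
 \dot\x(s)=f(\x(s),\alpha(s)),\quad \alpha(s)\in A,\quad y(s)=h(\x(s)),\quad s\in[0,T],\quad \x(0)\in X_0, \label{eq:agent}
\end{align}
where the control signal $\alpha$ is measurable.

\begin{assumption}[The agent]\label{as:agent}
~
\begin{enumerate}
\item $A\subset\R^m$ is compact, and an $\epsilon$-net of rational points of $A$ can be listed in time polynomial in $1/\epsilon$.
\item $f:\R^n\times A\to\R^n$ and $h:\R^n\to\R^d$ are Lipschitz, and can be evaluated to a requested precision in polynomial time.
\item $T>0$ is rational, and $X_0$ is a box with rational corners, possibly a single point.
\end{enumerate}
\end{assumption}

The agent is fixed. Constants and degrees of polynomials may depend on it. We fix a bound $B>0$ on $|\dot\x|$ and $|\dot y|$ along all trajectories, and put $D=2BT$. Two outputs with the same initial state are never more than $D$ apart.

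For $Y=(y_1,\dots,y_N)\in(\R^d)^N$, let $|Y|_{\rm av}=\avg_i|y_i|$ and $|Y|_{\max}=\max_i|y_i|$. An \emph{instance} consists of a number $N$, rational initial states $x_1,\dots,x_N\in X_0$, a stage cost $L(s,Y)$, a terminal cost $g(Y)$, and a constraint function $c(s,Y)$.

\begin{assumption}[The coupling]\label{as:coupling}
The functions $L$, $g$, $c$ are convex in $Y$. The costs $L$ and $g$ are $1$-Lipschitz for $|\cdot|_{\rm av}$, and $c$ is $1$-Lipschitz for $|\cdot|_{\max}$. The functions $L$ and $c$ are $\Lambda$-Lipschitz in $s$, where $\Lambda$ is part of the instance.
\end{assumption}

With this normalization, cost is measured per agent, and a constraint violation is measured in units of output distance. For output trajectories $Y(\cdot)$, define
\begin{align*}
 J(Y)=\int_0^T L(s,Y(s))\,ds+g(Y(T)),\qquad C(Y)=\sup_{s\in[0,T]}c(s,Y(s)).
\end{align*}
As in \cite{lee}, the relaxed values and the optimal value are
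\begin{align}
 \vartheta^\delta=\inf_{\alpha_1,\dots,\alpha_N}\{J(Y)\mid C(Y)\le\delta\},\qquad \vartheta=\lim_{\delta\downarrow0}\vartheta^\delta . \label{eq:value}
\end{align}
For one agent we use the norms
\begin{align*}
 \|y\|_1=\int_0^T|y(s)|\,ds+|y(T)|,\qquad \|y\|_\infty=\sup_{s}|y(s)|.
\end{align*}
Assumption \ref{as:coupling} gives
\begin{align}
 |J(Y)-J(Z)|\le\avg_i\|y_i-z_i\|_1,\qquad |C(Y)-C(Z)|\le\max_i\|y_i-z_i\|_\infty. \label{eq:lip}
\end{align}

Let $F(x)=\Conv f(x,A)$. A \emph{relaxed trajectory} is a solution of $\dot\x\in F(\x)$. Let $\cY(x)$ be the uniform closure of the set of outputs of \eqref{eq:agent} with $\x(0)=x$.

\begin{lemma}\label{lem:relax}
Suppose Assumptions \ref{as:agent} and \ref{as:coupling} hold. The set $\cY(x)$ is compact, consists of the outputs of the relaxed trajectories from $x$, and is Lipschitz in $x$ for the Hausdorff distance. Moreover, with $\min\emptyset=\infty$,
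\begin{align}
 \vartheta=\min\{J(Y)\mid y_i\in\cY(x_i)\text{ for all }i,\ C(Y)\le0\}. \label{eq:lax}
\end{align}
\end{lemma}
\pf By the Filippov-Wa\.zewski theorem \cite{aubincellina}, the relaxed trajectories form a compact set in which the ordinary trajectories are dense. Gronwall's inequality gives the dependence on $x$. Formula \eqref{eq:lax} follows from density, compactness and \eqref{eq:lip}. \qed

Formula \eqref{eq:lax} is the generalized Lax formula of \cite{lee} in our setting.

An algorithm accesses $L$, $g$, $c$ through an oracle that returns a value and some subgradient, to a requested precision. It returns admissible piecewise constant controls. We say that it has \emph{accuracy} $(\rho,\delta)$ if, whenever $\vartheta<\infty$, the resulting outputs satisfy
\begin{align*}
 J(Y)\le\vartheta+\rho,\qquad C(Y)\le\delta.
\end{align*}
In all NP-hardness statements, the functions $L$, $g$, $c$ are explicit and the oracle runs in polynomial time.

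\section{The Accuracy Threshold and Optimal Control}
\label{sec:threshold}

\subsection{The threshold theorem}

Formula \eqref{eq:lax} convexifies velocities, but the sets $\cY(x)$ may still be non-convex. Replacing them by $\Conv\cY(x)$ gives a convex problem whose solution the agents can follow only approximately. We record the errors in the \emph{tracking region}
\begin{align*}
 \cT=\big\{(\rho,\delta)\in[0,\infty)^2\ \big|\ &\text{for all }x\in X_0\text{ and }z\in\Conv\cY(x)\text{ there is }y\in\cY(x)\\
 &\text{with }\|y-z\|_1\le\rho\text{ and }\|y-z\|_\infty\le\delta\big\}.
\end{align*}
The tracker knows all of $z$ in advance. The smallest coordinates that occur in $\cT$ are
\begin{align}
 \rho_*=\sup_{x\in X_0}\ \sup_{z\in\Conv\cY(x)}\ \min_{y\in\cY(x)}\|y-z\|_1,\qquad
 \delta_*=\sup_{x\in X_0}\ \sup_{z\in\Conv\cY(x)}\ \min_{y\in\cY(x)}\|y-z\|_\infty. \label{eq:star}
\end{align}
These objects depend on one agent only.

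A family of instances is \emph{sparse} if $L$ and $g$ are averages, and $c$ is a maximum, of terms from a fixed finite list, each term involves a bounded number of agents, and each agent occurs in a bounded number of terms.

\begin{theorem}[Exact accuracy threshold]\label{thm:main}
Suppose Assumption \ref{as:agent} holds, consider instances satisfying Assumption \ref{as:coupling}, and let $\rho,\delta\ge0$.
\begin{enumerate}
\item If $(\rho,\delta)\in\cT$ and $\delta$ is rational, then Algorithm \ref{alg} has accuracy $(\rho+\epsilon,\delta+\epsilon)$ for any given rational $\epsilon\in(0,1)$. Its running time is polynomial in $N$, $\Lambda$, $1/\epsilon$ and the length of the data.
\item If $(\rho,\delta)\notin\cT$, then there is $\eta>0$ such that it is NP-hard to distinguish
\begin{align}
 \vartheta\le0\qquad\text{from}\qquad\vartheta^{\delta+\eta}>\rho+\eta, \label{eq:gap}
\end{align}
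even on a sparse family of instances.
\item If $(\rho,\delta)\notin\cT$, then there are $\eta,c_0>0$ such that every randomized algorithm that decides \eqref{eq:gap} with success probability $2/3$ needs at least $e^{c_0N}/3$ oracle calls in the worst case.
\end{enumerate}
In parts 2 and 3, $\Lambda$ is bounded by a constant and all agents have the same initial state. The constants, including the sparsity bounds, depend on the agent and on $(\rho,\delta)$.
\end{theorem}

The three parts are proved in the next three subsections.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Theorem \ref{thm:main}, suppose $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item Accuracy $(\rho+\epsilon,\delta+\epsilon)$ is attainable in polynomial time for every fixed $\epsilon>0$ if and only if $(\rho,\delta)\in\cT$.
\item For $L=g=0$, a violation $\delta\ge0$ is attainable in polynomial time if $\delta>\delta_*$, and is not if $\delta<\delta_*$.
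\item Without a state constraint, an excess cost $\rho\ge0$ is attainable in polynomial time if $\rho>\rho_*$, and is not if $\rho<\rho_*$.
\end{enumerate}
\end{corollary}
\pf The positive statements hold because $\cT$ is closed under increasing either coordinate and contains $(\rho_*,D)$ and $((T+1)D,\delta_*)$.

An algorithm of accuracy $(\rho+\eta/2,\delta+\eta/2)$ decides \eqref{eq:gap}. Indeed, simulate its controls, evaluate $J$ and $C$ to within $\eta/8$, and compare the results with $\rho+3\eta/4$ and $\delta+3\eta/4$. This proves statement 1.

The hard instances constructed below satisfy $L,g,c\le D$ along all outputs. If $\delta<\delta_*$, take $\rho=(T+1)D$. The second alternative in \eqref{eq:gap} then says that no control has $C\le\delta+\eta$, so the costs can be dropped. If $\rho<\rho_*$, take $\delta=D$. Every control then has $C\le\delta+\eta$, so the constraint can be dropped. \qed

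\subsection{Numerical algorithm}

Let $\Delta=T/K$ and $t_k=k\Delta$. For $x\in X_0$ we build a graph with layers $0,\dots,K$. Layer $0$ is $\{x\}$. For each node $\xi$ of layer $k<K$ and each $a$ in a $\Delta$-net of $A$, one edge labelled $a$ leads to a node of layer $k+1$. That node is a point of $\Delta^2\mathbb Z^n$ within $n\Delta^2$ of $\xi+\Delta f(\xi,a)$. Each node $\xi$ carries a rational vector within $\Delta$ of $h(\xi)$.

A \emph{path} runs from layer $0$ to layer $K$. It defines a step function $\hat y$, equal to the vector of its $k$th node on $[t_k,t_{k+1})$ and to that of its last node at $T$. Its labels define a piecewise constant control.

\begin{lemma}\label{lem:graph}
Suppose Assumption \ref{as:agent} holds and $\Delta\le1$. The graph can be built in time polynomial in $1/\Delta$ and the length of $x$. There is a constant $C_1$ such that:
\begin{enumerate}
\item the control of any path produces an output $y$ with $\|y-\hat y\|_\infty\le C_1\sqrt\Delta$;
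\item for every $y\in\cY(x)$ there is a path with $\|y-\hat y\|_\infty\le C_1\sqrt\Delta$.
\end{enumerate}
\end{lemma}
\pf See Appendix \ref{app:graph}.\medskip

Let $P_i$ be the convex hull of the step functions of all paths from $x_i$. A unit flow from the first layer to the last is a convex combination of paths. Hence $P_i$ is a linear image of the polytope of unit flows, which has polynomial size. Define
\begin{align*}
 J_\Delta(Z)=\sum_{k=0}^{K-1}\Delta\,L(t_k,Z(t_k))+g(Z(T)),\qquad C_\Delta(Z)=\max_{0\le k\le K}c(t_k,Z(t_k)).
\end{align*}

\begin{algorithm}
\caption{Planning in the convex hull and tracking}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} an instance, $\delta$, and $\epsilon$
\State Put $\kappa=\epsilon/(7T+7)$, and choose $K$ minimal with $\Delta\le1$, $C_1\sqrt\Delta\le\kappa$ and $\Lambda\Delta\le\kappa$
\State Build the graph of each agent
\State Minimize $J_\Delta(Z)$ subject to $z_i\in P_i$ and $C_\Delta(Z)\le2\kappa$, with error at most $\kappa$ in the objective and in the last constraint
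\State For each $i$, delete from each layer $k$ the nodes whose vector is farther than $\delta+2\kappa$ from $z_i(t_k)$
\State For each $i$, find a remaining path that minimizes $\|\hat y-z_i\|_1$ to within $\kappa$
\State \textbf{Output:} the controls of these paths, or arbitrary admissible controls if a step fails
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Proof of Theorem \ref{thm:main}, part 1.}
A Lipschitz convex function given by an oracle can be minimized approximately over an explicit rational polytope in polynomial time \cite{gls}. For line 4, apply this to $\max\{J_\Delta-v,\ C_\Delta-2\kappa\}$ with error $\kappa/4$. Let $v$ range over a grid of mesh $\kappa/4$ covering the values of $J_\Delta$, which lie in an interval of bounded length by \eqref{eq:lip}. Keep the smallest $v$ for which the value found is at most $\kappa/2$. Line 6 is a shortest path problem. Thus the running time is polynomial.

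For step functions on the grid, $|J-J_\Delta|\le T\kappa$ and $|C-C_\Delta|\le\kappa$. Suppose $\vartheta<\infty$, and approximate a minimizer of \eqref{eq:lax} by paths. The result has $J_\Delta\le\vartheta+(2T+1)\kappa$ and $C_\Delta\le2\kappa$. So line 4 succeeds, and its solution satisfies
\begin{align}
 J(Z)\le\vartheta+(3T+2)\kappa,\qquad C(Z)\le4\kappa. \label{eq:plan}
\end{align}

By Lemma \ref{lem:graph}, $z_i$ is uniformly within $\kappa$ of an element of $\Conv\cY(x_i)$. Track that element as in the definition of $\cT$, and approximate the tracking output by a path. This path satisfies
\begin{align*}
 \|\hat y-z_i\|_1\le\rho+2(T+1)\kappa,\qquad\|\hat y-z_i\|_\infty\le\delta+2\kappa,
\end{align*}
so it survives line 5. The outputs of the returned controls therefore satisfy
\begin{align*}
 \|y_i-z_i\|_1\le\rho+(3T+4)\kappa,\qquad\|y_i-z_i\|_\infty\le\delta+3\kappa.
\end{align*}
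By \eqref{eq:lip} and \eqref{eq:plan}, $J(Y)\le\vartheta+\rho+6(T+1)\kappa$ and $C(Y)\le\delta+7\kappa$. \qed

\subsection{NP-hardness outside the tracking region}

We first express $(\rho,\delta)\notin\cT$ by an inequality that can be averaged over agents.

\begin{lemma}[An average that cannot be tracked]\label{lem:witness}
Suppose Assumption \ref{as:agent} holds and $(\rho,\delta)\notin\cT$. There are a rational $x\in X_0$, outputs $\gamma_1,\dots,\gamma_q\in\cY(x)$ with mean $z=\avg_j\gamma_j$, and constants $\eta,\lambda>0$ such that
\begin{align}
 \|y-z\|_1+\lambda\int_0^T\big(|y(s)-z(s)|-\delta-2\eta\big)_+\,ds\ \ge\ \rho+3\eta\qquad\text{for all }y\in\cY(x). \label{eq:witness}
\end{align}
\end{lemma}
\pf For some $x\in X_0$ and $z\in\Conv\cY(x)$, the number
\begin{align*}
 \min_{y\in\cY(x)}\max\{\|y-z\|_1-\rho,\ \|y-z\|_\infty-\delta\}
\end{align*}
is positive. By Lemma \ref{lem:relax}, it remains positive if we move $x$ to a nearby rational point and replace the outputs that make up $z$ by nearby outputs from that point. We may also make their weights rational. Repeating outputs then makes the weights equal. Choose a rational $\eta>0$ such that the minimum is at least $3\eta$.

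If $\|y-z\|_1<\rho+3\eta$, then $|y-z|\ge\delta+3\eta$ at some time. Since $y-z$ is $2B$-Lipschitz, the integrand in \eqref{eq:witness} is at least $\eta/2$ on an interval of length $\min\{T,\eta/(4B)\}$. A sufficiently large $\lambda$ gives \eqref{eq:witness}. \qed

We shall construct instances in which the agents must either encode a solution of a hard problem or pay as if they were tracking $z$.

A \emph{label cover} instance consists of a biregular bipartite graph $(U,V,\cE)$, finite label sets $\Sigma_U$ and $\Sigma_V$, and a surjection $\pi_{uv}:\Sigma_V\to\Sigma_U$ for each edge. A labelling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell_v)=\ell_u$. We use the following standard consequence of the PCP theorem and parallel repetition \cite{almss,feige,raz}.

\medskip\noindent\emph{For every $\tau>0$ there are fixed label sets and fixed degrees for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which no labelling satisfies more than a fraction $\tau$ of the edges.}\medskip

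\noindent\textbf{Proof of Theorem \ref{thm:main}, part 2.}
Take the data of Lemma \ref{lem:witness}, and fix $\tau>0$ with
\begin{align}
 (T+1+\lambda T)D\sqrt\tau\le\eta. \label{eq:tau}
\end{align}

\textbf{Step 1. The instance.} Create one agent $i=(v,\chi)$ for each $v\in V$ and each map $\chi:\Sigma_V\to\{1,\dots,q\}$. All agents start at $x$. For $u\in U$, let $G_u$ be the group of agents $(v,\chi)$ with $uv\in\cE$. Biregularity gives
\begin{align}
 \avg_u\ \avg_{i\in G_u}b_i=\avg_i b_i\qquad\text{for all numbers }b_i. \label{eq:regular}
\end{align}

A \emph{local labelling} at $u$ is a labelling $\ell$ of $u$ and its neighbours that satisfies all edges at $u$. It defines a formation $\Gamma^\ell$ of the group $G_u$ by
\begin{align*}
 \Gamma^\ell_{(v,\chi)}(s)=\gamma_{\chi(\ell_v)}(s).
\end{align*}
Let $S_u(s)$ be the convex hull of the points $\Gamma^\ell(s)$ over all local labellings at $u$. Define
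\begin{align*}
 L(s,Y)=\avg_u\dist_{\rm av}\big(Y_{G_u},S_u(s)\big),\qquad g=L(T,\cdot),\qquad c(s,Y)=\max_u\dist_{\max}\big(Y_{G_u},S_u(s)\big),
\end{align*}
where the distances use the average and the maximum norm on the group. These functions satisfy Assumption \ref{as:coupling} with $\Lambda=B$, by \eqref{eq:regular}. The label sets and degrees are fixed, so the family is sparse and $N$ is proportional to $|V|$.

If a labelling $\ell$ satisfies all edges, let agent $(v,\chi)$ follow $\gamma_{\chi(\ell_v)}$. All distances vanish, so $\vartheta=0$ by Lemma \ref{lem:relax}. In Steps 2 and 3, suppose instead that no labelling satisfies more than a fraction $\tau$ of the edges.

\textbf{Step 2. A correlation bound.} Fix a time $s$, vectors $w_i\in\R^d$ with $|w_i|\le1$, and points $Z^u\in S_u(s)$. The points $Z^u$ need not agree where groups overlap. We claim that
\begin{align}
 I\coloneqq\avg_u\ \avg_{i\in G_u}\ w_i\cdot\big(Z^u_i-z(s)\big)\le D\sqrt\tau. \label{eq:corr}
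\end{align}

For $r\in\Sigma_V$, put
\begin{align*}
 \phi_r(\chi)=\gamma_{\chi(r)}(s)-z(s),\qquad b_v(r)=\avg_\chi\ w_{(v,\chi)}\cdot\phi_r(\chi).
\end{align*}
For uniformly random $\chi$, the vectors $\phi_r$ are independent, have mean zero, and have length at most $D$. By the Cauchy-Schwarz inequality,
\begin{align*}
 \sum_r b_v(r)^2=\avg_\chi\ w_{(v,\chi)}\cdot\sum_r b_v(r)\phi_r(\chi)\le D\Big(\sum_r b_v(r)^2\Big)^{1/2}.
\end{align*}
Hence $\sum_r b_v(r)^2\le D^2$.

Write $Z^u=\mathbb E\,\Gamma^{\ell^u}(s)$, where $\ell^u$ is a random local labelling at $u$. Then
\begin{align*}
 I=\avg_{uv\in\cE}\mathbb E\,b_v(\ell^u_v).
\end{align*}
Now label the whole graph at random. Give $u$ the label $\ell^u_u$. Independently, give each $v$ a label that equals $r$ with probability at least $b_v(r)^2/D^2$. The edge $uv$ is satisfied whenever $v$ receives the label $\ell^u_v$. Therefore
\begin{align*}
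 \tau\ \ge\ \avg_{uv\in\cE}\mathbb E\,\frac{b_v(\ell^u_v)^2}{D^2}\ \ge\ \frac{I^2}{D^2},
\end{align*}
which proves \eqref{eq:corr}.

\textbf{Step 3. The gap.} Let $y_i\in\cY(x)$ for all $i$, with $C(Y)\le\delta+2\eta$, and fix $s$. Let $e_i$ be a unit vector with $e_i\cdot(y_i(s)-z(s))=|y_i(s)-z(s)|$.

Apply \eqref{eq:corr} with $w_i=e_i$ and with $Z^u$ nearest to $Y_{G_u}(s)$ in the average norm. By \eqref{eq:regular},
\begin{align}
 \avg_i|y_i(s)-z(s)|\le L(s,Y(s))+D\sqrt\tau. \label{eq:s1}
\end{align}
Apply \eqref{eq:corr} again with $Z^u$ nearest in the maximum norm, taking $w_i=e_i$ if $|y_i(s)-z(s)|>\delta+2\eta$ and $w_i=0$ otherwise. Since $|Z^u_i-y_i(s)|\le\delta+2\eta$, we obtain
\begin{align}
 \avg_i\big(|y_i(s)-z(s)|-\delta-2\eta\big)_+\le D\sqrt\tau. \label{eq:s2}
\end{align}
Average \eqref{eq:witness} over the agents and insert \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:tau}. This gives $J(Y)\ge\rho+2\eta$.

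\textbf{Step 4. Rational data.} Fix a rational $\zeta>0$ with $2(T+1)\zeta<\eta$. In the definition of $S_u$, replace each $\gamma_j$ by a rational piecewise linear curve within $\zeta$ of it. Then subtract $\zeta$ from $L$, $g$ and $c$. Each new function is at most the old one, and at least the old one minus $2\zeta$. The two cases above therefore become the two alternatives in \eqref{eq:gap}.

The curves are constants of the reduction. Each term is, up to the constant $\zeta$, a distance to a rational polytope in a fixed dimension. Thus the reduction and the oracle run in polynomial time. \qed

\subsection{An unconditional lower bound}

\noindent\textbf{Proof of Theorem \ref{thm:main}, part 3.}
Use the data of Lemma \ref{lem:witness}, and start all $N$ agents at $x$. Choose $\zeta>0$ and $\nu\ge1$ with $(T+1)\zeta+\lambda TD/\nu\le\eta$. Write $\langle w,Y-z(s)\rangle=\avg_i w_i\cdot(y_i-z(s))$. For $\mu\in\{1,\nu\}$, define
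\begin{align*}
 W_\mu=\{w\in(\R^d)^N\mid |w|_{\rm av}\le1,\ |w|_{\max}\le\mu\},\qquad
 \Psi_\mu(s,Y)=\max_{w\in W_\mu}\langle w,Y-z(s)\rangle-\zeta.
\end{align*}
For $\Gamma\in\{\gamma_1,\dots,\gamma_q\}^N$, define also
\begin{align*}
 \Psi^\Gamma_\mu(s,Y)=\max_{w\in W_\mu}\Big[\langle w,Y-z(s)\rangle-\big(\langle w,\Gamma(s)-z(s)\rangle-\zeta\big)_+\Big]-\zeta.
\end{align*}
The \emph{base instance} has $L=\Psi_1$, $g=\Psi_1(T,\cdot)$ and $c=\Psi_\nu$. The \emph{$\Gamma$-instance} uses $\Psi^\Gamma_\mu$ in the same way. All of them satisfy Assumption \ref{as:coupling} with $\Lambda=3B$. Since $\Psi^\Gamma_\mu(s,\Gamma(s))\le0$, every $\Gamma$-instance has $\vartheta\le0$.

In the base instance, suppose $C(Y)\le\delta+\eta$. Let $\theta$ be the fraction of agents with $|y_i(s)-z(s)|>\delta+2\eta$. If $\theta\ge1/\nu$, take $w_i$ of length $1/\theta$ along $y_i(s)-z(s)$ for these agents, and $w_i=0$ for the others. Then $w\in W_\nu$ and $c(s,Y(s))>\delta+2\eta-\zeta\ge\delta+\eta$, a contradiction. So $\theta<1/\nu$ at every time, and averaging \eqref{eq:witness} gives
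\begin{align*}
 J(Y)=\avg_i\|y_i-z\|_1-(T+1)\zeta\ \ge\ \rho+3\eta-\frac{\lambda TD}{\nu}-(T+1)\zeta\ \ge\ \rho+2\eta.
\end{align*}
Thus the base instance satisfies the second alternative in \eqref{eq:gap}.

At each query, let the base oracle select a maximizer $w$ by a fixed rule and return the subgradient $w/N$. If $\langle w,\Gamma(s)-z(s)\rangle\le\zeta$, the same value and subgradient are correct for $\Psi^\Gamma_\mu$. We let the oracle of the $\Gamma$-instance return them in that case.

Draw the components of $\Gamma$ independently and uniformly from the list $\gamma_1,\dots,\gamma_q$. For fixed $s$ and $w$, the terms $w_i\cdot(\Gamma_i(s)-z(s))$ are independent, have mean zero, and are bounded by $\nu D$. Hoeffding's inequality gives
\begin{align*}
 \Pr\big[\langle w,\Gamma(s)-z(s)\rangle>\zeta\big]\le e^{-c_0N},\qquad c_0=\frac{\zeta^2}{2\nu^2D^2}.
\end{align*}
Fix the random bits of an algorithm that makes at most $Q$ calls. Its queries to the base oracle do not depend on $\Gamma$. Hence its run on the $\Gamma$-instance is identical to its run on the base instance, except with probability at most $Qe^{-c_0N}$. Success probability $2/3$ on both requires $Qe^{-c_0N}\ge1/3$. \qed

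\section{Convexity Analysis: When the Threshold Is Zero}
\label{sec:convexity}

By \eqref{eq:star}, $\delta_*=0$ if and only if every $\cY(x)$ with $x\in X_0$ is convex. In that case $(0,0)\in\cT$, and Algorithm \ref{alg} attains accuracy $(\epsilon,\epsilon)$ in polynomial time. This section shows that simple costs are already hard in every other case, and then describes the agents with $\delta_*=0$.

\subsection{Quadratic costs}

The instances of Theorem \ref{thm:main} use large groups in order to reach the exact threshold. Pairs suffice to obtain some positive error.

\begin{theorem}[Hardness for quadratic costs]\label{thm:quad}
Suppose Assumption \ref{as:agent} holds and $\delta_*>0$. There are $\epsilon_0>0$ and fixed quadratic polynomials $Q_1(s,\cdot)$ and $Q_2(s,\cdot,\cdot)$, with rational piecewise polynomial coefficients in $s$, such that the following holds. For every $3$-regular graph with vertices $1,\dots,N$ and edge set $\cE$, the stage cost
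\begin{align}
 L(s,Y)=\frac1N\sum_iQ_1(s,y_i)+\frac1N\sum_{ij\in\cE}Q_2(s,y_i,y_j) \label{eq:quad}
\end{align}
is convex in $Y$. With this stage cost, no terminal cost and no state constraint, computing $\vartheta$ to within $\epsilon_0$ is NP-hard.
\end{theorem}
\pf See Appendix \ref{app:quad}.\medskip

The cost \eqref{eq:quad} is not globally Lipschitz, but it is Lipschitz for $|\cdot|_{\rm av}$ on the attainable outputs, uniformly in $N$.

\subsection{Coupling through the full state}

Let $H(x,p)=\max_{a\in A}-p\cdot f(x,a)$ be the Hamiltonian of the agent, and let $L_f$ be a Lipschitz constant of $f$ in the state. Let $\cR(s,x)$ be the set of states reached at time $s$ by relaxed trajectories from $x$. The \emph{concavity defect} is
\begin{align*}
 \Theta(s)=\sup\Big[\sum_j\theta_jH(\xi_j,p)-H\Big(\sum_j\theta_j\xi_j,p\Big)\Big]\ \ge0.
\end{align*}
The supremum is over $x\in X_0$, unit vectors $p$, and finite convex combinations of points $\xi_j\in\cR(s,x)$.

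\begin{theorem}[The threshold and the Hamiltonian]\label{thm:ham}
Suppose Assumption \ref{as:agent} holds and $h(x)=x$. For $0\le s<s+\tau\le T$,
\begin{align}
 \Theta(s)\le\Big(\frac2\tau+L_f\Big)\delta_*+L_fB\tau,\qquad\quad
 \delta_*\le Te^{L_fT}\sup_{0\le t<T}\Theta(t). \label{eq:ham}
\end{align}
In particular, $\delta_*=0$ if and only if $\cR(s,x)$ is convex and $H(\cdot,p)$ is concave on it, for all $x\in X_0$, $s<T$ and $p\in\R^n$.
\end{theorem}
\pf Take $x$, $p$, $\xi_j$, $\theta_j$ as in the definition of $\Theta(s)$. Let $\x_j$ reach $\xi_j$ at time $s$ and then use a constant control that attains $H(\xi_j,p)$. Put $z=\sum_j\theta_j\x_j$, and choose $y\in\cY(x)$ with $\|y-z\|_\infty\le\delta_*$. For almost every $t\in[s,s+\tau]$,
\begin{align*}
 -p\cdot\dot z(t)&\ge\sum_j\theta_jH(\xi_j,p)-L_fB(t-s),\\
 -p\cdot\dot y(t)&\le H(z(s),p)+L_f\delta_*+L_fB(t-s).
\end{align*}
The integral of $-p\cdot(\dot z-\dot y)$ over $[s,s+\tau]$ is at most $2\delta_*$. This gives the first inequality.

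For the second, let $z=\sum_j\theta_j\x_j$ be any convex combination of relaxed trajectories from $x$. For almost every $t$ and every unit vector $p$,
\begin{align*}
 -p\cdot\dot z(t)\le\sum_j\theta_jH(\x_j(t),p)\le H(z(t),p)+\Theta(t).
\end{align*}
Hence $\dist(\dot z(t),F(z(t)))\le\Theta(t)$. Filippov's estimate \cite{aubincellina} states that a curve whose velocity is always within $b$ of $F$ lies within $bTe^{L_fT}$ of a relaxed trajectory with the same initial state. This gives the second inequality.

If $\delta_*=0$, then $\cR(s,x)$ is a linear image of the convex set $\cY(x)$, and letting $\tau\downarrow0$ gives $\Theta(s)=0$. The converse follows from the second inequality. \qed

We call the agent \emph{accessible} if every state in $\R^n$ is an interior point of $\cR(s,x)$ for some $x\in\R^n$ and $s<T$. This is a form of strong accessibility \cite{sussmann}. It does not require that the agent can be steered between arbitrary states.

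\begin{corollary}[Converse to the condition of \cite{lee}]\label{cor:converse}
Suppose Assumption \ref{as:agent} holds, $h(x)=x$, and the agent is accessible.
\begin{enumerate}
\item If there is a matrix $M$ with
\begin{align}
 \Conv f(x,A)=Mx+\Conv f(0,A)\qquad\text{for all }x\in\R^n, \label{eq:affine}
\end{align}
then $\delta_*=0$ for every box $X_0$.
\item Otherwise $\delta_*>0$ for some box $X_0$. For that box, approximating $\vartheta$ to some fixed positive error is NP-hard, even for the costs \eqref{eq:quad}.
\end{enumerate}
\end{corollary}
\pf Under \eqref{eq:affine}, $H$ is affine in $x$, so $\Theta=0$ and $\delta_*=0$.

Conversely, suppose $\delta_*=0$ for every box. By Theorem \ref{thm:ham} and accessibility, $H(\cdot,p)$ is concave near every point, hence on $\R^n$. The rest is a standard argument for set-valued maps with convex graph. The function $H(\cdot,p)+H(\cdot,-p)$ is concave and nonnegative on $\R^n$, so it is constant. Thus $H(\cdot,p)$ is also convex, and
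\begin{align*}
 H(x,p)=H(0,p)+\mu(p)\cdot x
\end{align*}
for some vector $\mu(p)$. For each $x$, the function $\mu(p)\cdot x=\lim_{t\to\infty}H(tx,p)/t$ is sublinear in $p$. The same is true for $-x$, so it is linear in $p$. Write $\mu(p)=-M^\top p$. The two sides of \eqref{eq:affine} then have the same support function. The hardness statement follows from Theorem \ref{thm:quad}. \qed

\begin{remark}[Comparison with \cite{lee}]
~
\begin{enumerate}
\item Condition \eqref{eq:affine} says that the agent has the same relaxed trajectories as $\dot\x=M\x+\varphi(\alpha)$ with $\varphi=f(0,\cdot)$. This is the time-invariant form of \eqref{eq:LT}.
\item Accessibility cannot be dropped. The scalar agent $\dot\x=\alpha\tanh\x$ with $\alpha\in[0,1]$ violates \eqref{eq:affine}. It never changes sign, and $H(\cdot,p)$ is concave on each half-line, so $\delta_*=0$.
\item Time-dependent dynamics and control costs can be included in Theorem \ref{thm:main} by adding a clock to the state and the accumulated control cost to the state and output. Under \eqref{eq:LT}, the method of \cite{lee} also permits linear coupling in the dynamics and needs no state grid. Algorithm \ref{alg} grids the state of one agent.
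\end{enumerate}
\end{remark}

\subsection{Coupling through outputs}

Formation costs usually involve positions only. The coordinates of the internal state then have no significance, so a structural condition must allow for a change of variables. We write $\partial\Phi$ for the Jacobian of a map $\Phi$.

\begin{theorem}[A zero threshold forces linearization]\label{thm:output}
Suppose Assumption \ref{as:agent} holds, and $h$ and all $f(\cdot,a)$ are real analytic. Suppose $\cR(s,x)$ has nonempty interior for some $x\in X_0$ and $s<T$. If $\delta_*=0$, then there are $k\le n$, an analytic map $\Phi:\R^n\to\R^k$, a matrix $M$, a vector $b$ and a subspace $E\subset\R^k$ such that $h$ is an affine function of $\Phi$ and
\begin{align}
 \partial\Phi(\xi)f(\xi,A)\subset M\Phi(\xi)+b+E\qquad\text{for all }\xi\in\R^n. \label{eq:lin}
\end{align}
On an open dense set, $\partial\Phi$ has rank $k$ and the right side of \eqref{eq:lin} is the affine hull of the left side.
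\end{theorem}
\pf See Appendix \ref{app:output}.\medskip

Thus the output is generated by $\dot\Phi=M\Phi+b+v$. At a generic state, relaxed controls assign $v$ freely in a relatively open subset of $E$. This is input-output linearization by static state feedback, as studied in \cite{isidori}. Here it is a necessary condition for efficient computation to arbitrary accuracy, unless $\mathrm P=\mathrm{NP}$. It is not sufficient, since the bounds on $v$ may depend on the state in a non-convex way.

\section{Examples and Demonstrations}
\label{sec:examples}

\subsection{Planar vehicles with a turning radius}

The first example of \cite{lee} is a unit-speed vehicle whose heading is the control. It satisfies \eqref{eq:LT}, so $\delta_*=0$. Give the vehicle a rational turning radius $R>0$:
\begin{align*}
 \dot y=(\cos\psi,\sin\psi),\qquad\dot\psi=\alpha\in[-1/R,1/R],
\end{align*}
with the position $y$ as output. We show that
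\begin{align}
 R\le\delta_*\le19R\qquad\text{for every }T\ge3\pi R/2. \label{eq:dubins}
\end{align}
So convex position constraints on a fleet can be met to within $19$ turning radii in polynomial time. Meeting them to within any fixed distance below one turning radius is NP-hard. Collision avoidance plays no part in this hardness.

By scaling, take $R=1$. For the lower bound, average two trajectories that turn through $\pi/2$, one to the left and one to the right, and then go straight. Their average is stationary after time $\pi/2$. On any time interval of length $\pi$, a vehicle advances by at least $\int_{-\pi/2}^{\pi/2}\cos t\,dt=2$ in the direction of its heading at the middle of the interval. One endpoint is therefore at distance at least $1$ from the stationary point.

For the upper bound, let $z$ be any $1$-Lipschitz curve with $z(0)=y(0)$, and put $r=|z-y|$. The vehicle alternates between two modes, starting in the first.
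\begin{enumerate}
\item Turn left at rate $1$ until $r\ge2$ and the vehicle points at $z$.
\item Keep pointing at $z$ until $r=1$.
\end{enumerate}
The second mode needs a turning rate of at most $1/r\le1$ and does not increase $r$. Each completed use of it lasts at least $1/2$, so there are finitely many changes of mode. The first mode starts with $r\le1$. While $r\ge4$, the bearing of $z$ turns at rate at most $2/r\le1/2$, so the heading meets it within time $4\pi$. During that time $z$ moves by at most $4\pi$, and the vehicle stays on a circle of diameter $2$. Hence $r\le6+4\pi<19$ at all times.

\subsection{An agent with hidden convexity}

Consider $\dot y=\tanh\xi$ and $\dot\xi=\alpha\in[-1,1]$, with output $y$. The dynamics are not affine in the state. However, the outputs from a given initial state are exactly the functions with the prescribed $y(0)$ and $\dot y(0)$, with Lipschitz derivative, and with
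\begin{align*}
 |\ddot y|+\dot y^2\le1\qquad\text{almost everywhere}.
\end{align*}
This set is convex, so $\delta_*=0$. In Theorem \ref{thm:output} one can take $\Phi=(y,\tanh\xi)$. Algorithm \ref{alg} reaches any accuracy for this agent without being given $\Phi$.

\subsection{Gear system}

Let the state and output be a speed $v$, with
\begin{align*}
 \dot v=\alpha_2\,G_{\alpha_1}(v)-(1-\alpha_2),\qquad\alpha_1\in\{1,2\},\quad\alpha_2\in[0,1].
\end{align*}
The smooth Lipschitz function $G_j\ge0$ is the largest acceleration in gear $j$. Then $F(v)=[-1,G(v)]$ with $G=\max\{G_1,G_2\}$. By Theorem \ref{thm:ham}, $\delta_*=0$ exactly when $G$ is concave on every interval $\cR(s,x)$ with $x\in X_0$ and $s<T$.

This holds if the $G_j$ are constant, as the torque bounds are in the gear example of \cite{lee}. Suppose instead that $G_1$ and $G_2$ cross transversally in the interior of such an interval. Then $G$ has a convex corner, and Theorem \ref{thm:quad} applies. Discrete gears therefore cause hardness once the best gear changes with the speed in this way.

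\section{Conclusion and Future Work}
\label{sec:conclusion}

For copies of a fixed nonlinear agent with convex Lipschitz coupling, the best worst-case accuracy of a polynomial-time method is, unless $\mathrm P=\mathrm{NP}$, the error with which one agent can track averages of its own outputs. For accessible agents with full-state coupling, this error vanishes for all initial states exactly in the state-affine class identified by Lee and Tomlin.

Three questions remain open: 1) the exact threshold for pairwise coupling, where Theorem \ref{thm:quad} gives only a positive lower bound; 2) the exact constant in \eqref{eq:dubins}; and 3) the corresponding threshold for agents subject to adversarial disturbances.

\appendices

\section{Proof of Lemma \ref{lem:graph}}
\label{app:graph}

By the discrete Gronwall inequality, all nodes lie in a ball independent of $\Delta$. Each layer therefore has $O(\Delta^{-2n})$ nodes, and the graph has polynomial size. Along a path, the local error of the rounded Euler step is $O(\Delta^2)$. The global error is $O(\Delta)$, which proves statement 1.

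Statement 2 uses the greedy argument for non-convex inclusions, as in \cite{grammel}. Let $\x$ be a relaxed trajectory with output $y$. Since $F$ is Lipschitz with convex values, there are $v_k\in F(\x(t_k))$ with
\begin{align*}
 \x(t_{k+1})=\x(t_k)+\Delta v_k+O(\Delta^2).
\end{align*}
Suppose the path has been built up to the node $\xi_k$, and put $e_k=\xi_k-\x(t_k)$. Because $v_k\in\Conv f(\x(t_k),A)$, some $a\in A$ satisfies $e_k\cdot(f(\x(t_k),a)-v_k)\le0$. Follow an edge whose label is within $\Delta$ of $a$. Then
\begin{align*}
 e_{k+1}=e_k+\Delta\big(f(\x(t_k),a)-v_k\big)+O(\Delta|e_k|+\Delta^2).
\end{align*}
Squaring gives $|e_{k+1}|^2\le(1+O(\Delta))|e_k|^2+O(\Delta^2)$. Since $e_0=0$, we obtain $|e_k|^2=O(\Delta)$ for all $k$. The Lipschitz continuity of $h$ and $y$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:quad}}
\label{app:quad}

We use two published facts. First, a compact subset of a Hilbert space is convex if every point of the space has a unique nearest point in it \cite{klee}. This fact was used in \cite{christof} to prove non-uniqueness in tracking problems. Second, there is $\beta>0$ such that computing the maximum cut of a $3$-regular graph on $N$ vertices to within $\beta N$ is NP-hard \cite{berman}. Put $\eta=\beta/4$.

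\textbf{Step 1. Two best responses.} By Lemma \ref{lem:relax}, $\cY=\cY(x)$ is non-convex for some rational $x\in X_0$. All agents start there. The set $\cY$ is compact in $L^2([0,T];\R^d)$. Hence some $r\in L^2$ has a set $\cY_0$ of nearest points in $\cY$ with more than one element. Define
\begin{align*}
 \Pi(y)=\|y-r\|_{L^2}^2-\dist_{L^2}(r,\cY)^2.
\end{align*}
On $\cY$ this function is nonnegative, and it vanishes exactly on $\cY_0$. Choose $s_0\in(0,T)$ and an affine function $\ell:\R^d\to\R$ such that $\ell(y(s_0))$ has minimum $-1$ and maximum $1$ on $\cY_0$.

\textbf{Step 2. The cost.} Let $\omega$ be a continuous probability density on $[0,T]$, and put
\begin{align*}
 J(Y)=\frac\lambda N\sum_i\Pi(y_i)+\frac1N\sum_{ij\in\cE}\int_0^T\omega(s)\,\ell(y_i(s))\,\ell(y_j(s))\,ds.
\end{align*}
Write $\theta_i=\ell(y_i(s_0))$. The outputs are uniformly bounded and Lipschitz, and $|\cE|=3N/2$. We may therefore concentrate $\omega$ near $s_0$ so that replacing every integral by $\theta_i\theta_j$ changes $J$ by at most $\eta$, for all graphs.

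Let $b\ge1$ bound $|\theta_i|$ on $\cY$, and let $\bar\theta_i$ be the point of $[-1,1]$ nearest to $\theta_i$. The function $|\theta_i-\bar\theta_i|$ is continuous on $\cY$ and vanishes on $\cY_0$. By compactness, for all large $\lambda$,
\begin{align}
 3b\,|\theta_i-\bar\theta_i|\le\eta+\lambda\Pi(y_i)\qquad\text{on }\cY. \label{eq:clip}
\end{align}
The adjacency matrix has norm $3$. So for large $\lambda$ the integrand of $J$ is also strictly convex in $Y$, for all graphs and all times. Fix such a rational $\lambda$.

\textbf{Step 3. The value.} Define
\begin{align*}
 m_*=\min_{\sigma\in\{-1,1\}^N}\frac1N\sum_{ij\in\cE}\sigma_i\sigma_j=\frac32-\frac2N\,\mathrm{maxcut}.
\end{align*}
Outputs in $\cY_0$ with $\theta_i=\sigma_i$ give $\min J\le m_*+\eta$.

Conversely, replacing all $\theta_i$ by $\bar\theta_i$ changes $\sum_{ij\in\cE}\theta_i\theta_j$ by at most $3b\sum_i|\theta_i-\bar\theta_i|$. A function that is affine in each variable attains its minimum over $[-1,1]^N$ at a vertex. With \eqref{eq:clip}, this gives $\min J\ge m_*-2\eta$.

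Finally, approximate $r$ and $\omega$ by rational piecewise linear functions, and approximate the coefficients of $\ell$ and the constant in $\Pi$ by rational numbers. This can be done once for all graphs, so that convexity is preserved and $J$ changes by at most $\eta$. The stage cost now has the form \eqref{eq:quad}, and $|\vartheta-m_*|\le3\eta$. A value within $\epsilon_0=\eta$ of $\vartheta$ determines the maximum cut to within $2\eta N<\beta N$. \qed

\section{Proof of Theorem \ref{thm:output}}
\label{app:output}

Fix $x$ and $s$ as in the statement, and write $\cR=\cR(s,x)$. Call three relaxed trajectories $\x_1,\x_2,\x_3$ from $x$ a \emph{midpoint triple} if $h(\x_3)=\frac12(h(\x_1)+h(\x_2))$ on $[0,T]$. Since $\cY(x)$ is convex, every pair $\x_1,\x_2$ extends to such a triple.

Let $\mathcal A$ be the vector space of analytic functions $\phi:\R^n\to\R$ such that
\begin{align}
 \phi(\x_3(t))=\tfrac12\big(\phi(\x_1(t))+\phi(\x_2(t))\big),\qquad t\in[0,T], \label{eq:mid}
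\end{align}
for every midpoint triple. It contains the constants and the components of $h$.

\textbf{Step 1. $\mathcal A$ is finite-dimensional.} Let $1,\phi_1,\dots,\phi_k\in\mathcal A$ be linearly independent, and put $\Phi=(\phi_1,\dots,\phi_k)$. The compact set $\Phi(\cR)$ is closed under midpoints, so it is convex. It lies in no hyperplane, because an analytic function that vanishes on $\cR$ vanishes identically. Hence it has nonempty interior.

By Sard's theorem, $\partial\Phi$ has rank $k$ somewhere. Thus $k\le n$, and by analyticity the rank is $k$ on an open dense set. From now on take $k$ maximal. Every member of $\mathcal A$, and in particular every component of $h$, is then an affine function of $\Phi$.

\textbf{Step 2. The control directions are constant.} Put $V(\xi)=\partial\Phi(\xi)F(\xi)$, and let $E(\xi)$ be the span of $V(\xi)-V(\xi)$. We claim that for all $\xi_1,\xi_2\in\cR$ there is $\xi_3\in\cR$ with
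\begin{align}
 E(\xi_3)\supset E(\xi_1)+E(\xi_2). \label{eq:sum}
\end{align}
Choose finitely many pairs $(a_j,a'_j)\in A\times A$ such that the differences of the vectors
\begin{align*}
 w_j=\tfrac12\big(\partial\Phi(\xi_1)f(\xi_1,a_j)+\partial\Phi(\xi_2)f(\xi_2,a'_j)\big)
\end{align*}
span $E(\xi_1)+E(\xi_2)$. Let $\x_1$ and $\x_2$ reach $\xi_1$ and $\xi_2$ at time $s$. Continue them by assigning the pairs $(a_j,a'_j)$ cyclically to the intervals
\begin{align*}
 \big(s+2^{-l-1}(T-s),\ s+2^{-l}(T-s)\big],\qquad l=0,1,2,\dots
\end{align*}
Complete the pair to a midpoint triple, and put $\xi_3=\x_3(s)$.

Almost everywhere, $\frac{d}{dt}\Phi(\x_3(t))\in V(\x_3(t))$. By \eqref{eq:mid}, this derivative tends to $w_j$ as $t\downarrow s$ through the intervals assigned to $j$. The map $V$ is continuous with compact values, so $w_j\in V(\xi_3)$ for every $j$. This proves \eqref{eq:sum}.

Choose $\xi_1\in\cR$ with $\dim E(\xi_1)$ maximal, and let $E=E(\xi_1)$. By \eqref{eq:sum}, $E(\xi)\subset E$ for every $\xi\in\cR$. For $p\perp E$ and $a,a'\in A$, the analytic function $p\cdot\partial\Phi\,(f(\cdot,a)-f(\cdot,a'))$ vanishes on $\cR$, hence everywhere. So $E(\xi)\subset E$ on all of $\R^n$. Equality holds outside the zero set of an analytic minor that is nonzero at $\xi_1$, and therefore on an open dense set.

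\textbf{Step 3. The remaining dynamics are affine.} Let $p\perp E$. By Step 2, the analytic function $\psi=p\cdot\partial\Phi\,f(\cdot,a)$ does not depend on $a$. It is the time derivative of $p\cdot\Phi$ along every relaxed trajectory. Differentiating \eqref{eq:mid} for $\phi=p\cdot\Phi$ shows that $\psi\in\mathcal A$. By Step 1, $\psi$ is an affine function of $\Phi$.

Let $p$ run through an orthonormal basis of $E^\perp$. The orthogonal projection of $\partial\Phi(\xi)f(\xi,a)$ onto $E^\perp$ then has the form $M\Phi(\xi)+b$, which is \eqref{eq:lin}. The statement about the affine hull holds wherever $E(\xi)=E$. \qed

\begin{thebibliography}{99}

\bibitem{mitchell} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.

\bibitem{darbon} J. Darbon and S. Osher, ``Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere,'' \emph{Res. Math. Sci.}, vol. 3, 2016.

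\bibitem{lee} D. Lee and C. J. Tomlin, ``A computationally efficient Hamilton-Jacobi-based formula for state-constrained optimal control problems,'' arXiv:2106.13440, 2021.

\bibitem{chow} Y. T. Chow, J. Darbon, S. Osher, and W. Yin, ``Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations,'' \emph{J. Comput. Phys.}, vol. 387, 2019.

\bibitem{parkinson} C. Parkinson, A. Baca, and H. Nguyen, ``Collisionless multi-agent path planning in the Hamilton-Jacobi formulation,'' arXiv:2603.28993, 2026.

\bibitem{fastrack} S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, ``FaSTrack: A modular framework for fast and guaranteed safe motion planning,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.

\bibitem{aubinekeland} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol. 1, 1976.

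\bibitem{liu} K. Liu, N. Oudjane, and L. Pfeiffer, ``Decomposed resolution of finite-state aggregative optimal control problems,'' arXiv:2204.07080, 2022.

\bibitem{yu} D. Yu, S. You, and C. Pei, ``Convexifying mean-field control: An occupation-measure and Frank-Wolfe approach,'' arXiv:2607.22678, 2026.

\bibitem{chowtsitsiklis} C.-S. Chow and J. N. Tsitsiklis, ``The complexity of dynamic programming,'' \emph{J. Complexity}, vol. 5, 1989.

\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol. 36, 2000.

\bibitem{raghavendra} P. Raghavendra, ``Optimal algorithms and inapproximability results for every CSP?'' in \emph{Proc. ACM Symp. Theory of Computing}, 2008.

\bibitem{vondrak} J. Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \emph{SIAM J. Comput.}, vol. 42, 2013.

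\bibitem{bgs} M. Bellare, O. Goldreich, and M. Sudan, ``Free bits, PCPs, and nonapproximability---towards tight results,'' \emph{SIAM J. Comput.}, vol. 27, 1998.

\bibitem{hastad} J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol. 48, 2001.

\bibitem{bellare} M. Bellare and P. Rogaway, ``The complexity of approximating a nonlinear program,'' \emph{Math. Program.}, vol. 69, 1995.

\bibitem{aubincellina} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984, ch. 2.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.

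\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.

\bibitem{sussmann} H. J. Sussmann and V. Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol. 12, 1972.

\bibitem{isidori} A. Isidori and A. Ruberti, ``On the synthesis of linear input-output responses for nonlinear systems,'' \emph{Systems Control Lett.}, vol. 4, 1984.

\bibitem{grammel} G. Grammel, ``Towards fully discretized differential inclusions,'' \emph{Set-Valued Anal.}, vol. 11, 2003.

\bibitem{klee} V. Klee, ``Convexity of Chebyshev sets,'' \emph{Math. Ann.}, vol. 142, 1961.

\bibitem{christof} C. Christof and D. Hafemeyer, ``On the nonuniqueness and instability of solutions of tracking-type optimal control problems,'' \emph{Math. Control Relat. Fields}, vol. 12, 2022.

\bibitem{berman} P. Berman and M. Karpinski, ``On some tighter inapproximability results,'' in \emph{Proc. ICALP}, 1999.

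\end{thebibliography}

\end{document}
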